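# Spurious Local Minima in Linear Quadratic Networked Control at Every Control Range Below the Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a larger control range $r$ can guarantee for policy gradient in networked linear quadratic control when the controller is not assumed to decay in space. We construct one plant of identical agents on a circle whose centralized optimal controller uses only nearest neighbors. For every $r\ge1$ and every network size $n\ge4r+3$, its cost over $r$-hop controllers has $2^n$ strict local minima whose gap, stability margin and curvature are bounded below independently of $r$ and $n$. Distributed policy gradient with communication range at least $3r+3$ and a small step size converges to these minima from nearby initial controllers. We then consider all uniformly bounded plants and uniformly stable controllers on an arbitrary connected graph. We show that the worst gap of a stationary point is, up to constants, a packing number of the graph divided by $n$. For diameter $D$ and $1\le r<D$, the worst gap has order $1-r/D$ on a line, $(1-r/D)^2$ on a square grid, and $1$ on a full binary tree. Local minima attain all three orders.

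## I. Introduction

In large networks such as power grids and vehicle formations, each controller observes only nearby subsystems. The networked linear quadratic regulator (LQR) is the basic model for this restriction. Without the restriction, every stationary point of the LQR cost is optimal [2]. With it, controllers of range $r$ can still be exponentially close to optimal in $r$, under regularity and graph growth conditions [4], [5]. The question is whether local search finds them.

Yan and Shen [1] gave a conditional answer. Their distributed policy gradient method, with communication range $\kappa$, has a gap bounded by terms proportional to $\rho^{\kappa+1}$ and $\rho^r$, provided that an Exponential Decay Property with rate $\rho$ holds along the iterates. They leave two points for future work. First, their checkable condition for this property requires weak closed-loop coupling, and they ask for a relaxation that uses stability. Second, their bound does not involve the graph diameter $D$, although the gap must vanish when $r=\kappa=D$.

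This paper shows that stability cannot replace the decay assumption, and finds the dependence on $r$ and $D$ that holds without it. In all our examples the optimal controller is itself local, so the entire loss comes from the optimization landscape. Our contributions are as follows.

- *One Plant with Local Minima at Every Range.* For a fixed plant on a circle of $n\ge4r+3$ agents, we construct uniformly stable strict local minima whose gap does not decrease with $r$. For $\kappa\ge3r+3$ and small steps, they locally attract the method of [1] (Theorem 1).
- *A Sharp Bound on Every Graph.* Among uniformly bounded plants and uniformly stable controllers, the worst gap of a stationary point is $\Theta(\tau_r/n)$. Here $\tau_r$ is the largest number of disjoint triples in which one agent sees two others that do not see each other. The lower bound needs no physical coupling between agents (Theorem 2).
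- *Dependence on the Diameter.* We evaluate this bound on the four graph families of [1]. Local minima attain it on the line, the grid and the tree, and on the circle when $r/D$ is bounded away from one (Corollary 1).

The lower bounds concern worst-case stabilizing initial controllers. We make no claim about the trajectory started from the zero gain.

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\sigma_1$ for the least eigenvalue. The set $\mathcal N_i^\kappa$ contains the agents within distance $\kappa$ of agent $i$. The space $\mathcal M^r$ consists of block matrices whose $(i,j)$ block vanishes when $\operatorname{dist}(i,j)>r$, and $\mathcal P_r$ is the orthogonal projection onto it. A superscript $+$ denotes the next time step.

## II. Related Work

### A. Learning-based Control

Fazel et al. [2] proved gradient dominance for centralized LQR. Under a sparsity constraint, projected gradient descent approaches a stationary point [3]. Global guarantees are known for special information structures, such as finite-horizon quadratically invariant problems [6]. Feng and Lavaei [7] showed that the structured stabilizing gains can form exponentially many connected components, which creates many local minima (see also [8]).

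The existence of near-optimal local controllers is studied in [4], [5], and for controllers with memory in [9]. Liu, Jing and Wang [10] enlarge the policy class through dependence on neighbors' actions and give conditions for local convergence to the optimum.

### B. Multi-agent Reinforcement Learning

The Exponential Decay Property and the truncated gradient come from Qu et al. [11], [12]. Olsson et al. [13] prove decay of the local $Q$-functions in LQR for gains that are themselves spatially decaying. Suboptimal critical points caused by decentralization also occur in tabular problems [14], [15].

### C. Comparison with Prior Work

The closest results are [1] and [7]. It is known from [7] that a sparsity constraint can create local minima. That leaves open whether their gap shrinks as the range grows on a fixed, locally coupled plant, as the bounds in [1], [4], [9] might suggest. To our knowledge, neither a lower bound uniform in the range nor a matching bound for general graphs was known.

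Our construction uses a classical fact: a nonminimum-phase zero limits what even a cheap input can cancel [16]. The new step is to place many copies of such a system on the graph so that the long-range links cannot move the zeros.

## III. Preliminaries and Background

### A. Problem Formulation

Let $\mathcal G$ be a connected graph with $n$ agents and diameter $D$. The plant is
$$\mathbf x^+=A\mathbf x+B\mathbf u+\mathbf w,\qquad A\in\mathcal M^1,$$
with stage cost $\mathbf x^\top Q\mathbf x+\mathbf u^\top R\mathbf u$. The policy is $\mathbf u\sim N(-K\mathbf x,\sigma_0^2I)$, where $K\in\mathcal M^r$ and $r\ge1$. Let $\Psi$ be the covariance of the Gaussian noise $\mathbf w$ plus $\sigma_0^2BB^\top$. We take $B,Q,R,\Psi$ block diagonal and $Q,R,\Psi\succ0$.

For a stabilizing $K$, put $M=A-BK$ and
$$P_K=Q+K^\top RK+M^\top P_KM,\qquad \Xi_K=\Psi+M\Xi_KM^\top .$$
The total cost is $J(K)=\operatorname{tr}(P_K\Psi)$, and the cost per agent is $C(K)=J(K)/n$. This is the objective of [1] without the constant $\sigma_0^2\operatorname{tr}R/n$. The centralized optimum is $K^*$. A stabilizing $K\in\mathcal M^r$ is *stationary* if $\mathcal P_r\nabla J(K)=0$.

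**Definition 1.** A plant and a stabilizing gain are *$\Lambda$-regular* if every agent has at most five states and five inputs, and
$$\|A\|,\|B\|\le\Lambda,\qquad \Lambda^{-1}I\preceq Q,R,\Psi\preceq\Lambda I,\qquad P_K\preceq\Lambda I .$$

Regularity gives $M^\top P_KM\preceq(1-\Lambda^{-2})P_K$. It also gives
$$\|K\|\le\Lambda,\qquad \|M^t\|^2\le\Lambda^2(1-\Lambda^{-2})^t,\qquad\|\Xi_K\|\le\Lambda^5. \tag{1}$$

### B. Critical Concepts in LQR and RL

Put $H_K=R+B^\top P_KB$ and $E_K=H_KK-B^\top P_KA$.

**Lemma 1** ([2], [3])**.** *The cost $J$ is analytic on the stabilizing gains, and its sublevel sets are compact. For stabilizing $K$ and $K+\delta$,*
$$J(K+\delta)-J(K)=\operatorname{tr}\big[(2\delta^\top E_K+\delta^\top H_K\delta)\,\Xi_{K+\delta}\big], \tag{2}$$
*so $\nabla J(K)=2E_K\Xi_K$. Moreover,*
$$J(K)-J(K^*)\le\frac{\|\Xi_{K^*}\|}{\sigma_1(\Psi)^2\sigma_1(R)}\,\|\nabla J(K)\|_F^2 . \tag{3}$$

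We next recall the method of [1]. Split the stage cost into local costs $\mathbf x^\top Q_j\mathbf x+\mathbf u^\top R_j\mathbf u$, each depending only on the states in $\mathcal N_j^1$ and the input of $j$. Up to an additive constant, the local action-value function is
$$\mathcal Q^j_K=\mathbf x^\top Q_j\mathbf x+\mathbf u^\top R_j\mathbf u+\sum_{t\ge0}(A\mathbf x+B\mathbf u)^\top(M^t)^\top(Q_j+K^\top R_jK)M^t(A\mathbf x+B\mathbf u). \tag{4}$$

Its truncation $\widehat{\mathcal Q}^j_K$ averages the variables outside $\mathcal N_j^\kappa$ against a conditional law. We allow any law whose second moment grows at most quadratically in the retained variables, locally uniformly in $K$. Examples are the point mass at zero and the stationary conditional law. With $\pi_i$ the policy of agent $i$, the update is
$$K_i\leftarrow K_i-\eta\hat h_i(K),\qquad \hat h_i(K)=\frac1n\,\mathbb E\Big[\sum_{j\in\mathcal N_i^\kappa}\widehat{\mathcal Q}^j_K\,\nabla_{K_i}\log\pi_i\Big], \tag{5}$$
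where the expectation is under the stationary law. By the policy gradient theorem [1, Lemma 1], summing the untruncated functions over all $j$ gives $\nabla_{K_i}C(K)$.

## IV. Main Results

In this section, we first state the example and the bound for general graphs. We then describe the subsystem on which the lower bounds rest, and prove both theorems.

### A. One Plant with Local Minima at Every Range

Agent $i\in\mathbb Z_n$ of a circle has states $\xi_i\in\mathbb R^3$ and $y_i,s_i\in\mathbb R$, and scalar inputs $u_i,v_i$. Its dynamics are
$$\begin{aligned}\xi_i^+&=A_0\xi_i+B_0u_i+\Omega\omega_i,\\ y_i^+&=\gamma(s_{i+1}-y_i)+v_i+\sqrt\varepsilon\,\omega_i',\\ s_i^+&=\gamma(s_i-y_{i-1})+\sqrt\varepsilon\,\omega_i'',\end{aligned} \tag{6}$$
where
$$A_0=\begin{bmatrix}0&0&0\\1&0&0\\0&1&0\end{bmatrix},\qquad B_0=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad\Omega=\begin{bmatrix}1&\gamma&0\\0&1&0\\0&0&\gamma^{-4}\end{bmatrix}.$$
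Its stage cost is $u_i^2+\varepsilon(v_i^2+\|\xi_i\|^2+y_i^2+s_i^2)$. The variables $\omega_i,\omega_i',\omega_i''$ are independent standard Gaussians. They describe the total covariance $\Psi$, which is compatible with any exploration variance $\sigma_0^2<\varepsilon<1$.

**Theorem 1.** *For every $\vartheta>1$ there are positive constants $\gamma,\varepsilon,\Lambda,c_1,c_2,\delta_0$ with the following property. For all $r\ge1$ and $n\ge4r+3$, the plant (6) has $K^*\in\mathcal M^1$ and has $2^n$ distinct $\Lambda$-regular stationary gains $K^\circ\in\mathcal M^r$. Each of them satisfies:*

*(a) $C(K^\circ)-C(K^*)\ge1$ and $C(K^\circ)\ge\vartheta\,C(K^*)$.*

*(b) Every $K\in\mathcal M^r$ with $\|K-K^\circ\|\le\delta_0$ is stabilizing, and*
$$c_1\|\delta\|_F^2\le\nabla^2J(K)[\delta,\delta]\le c_2\|\delta\|_F^2\qquad\text{for all }\delta\in\mathcal M^r .$$
*In particular, $K^\circ$ is the unique minimizer of $C$ on this ball.*

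*(c) If $\kappa\ge3r+3$ and $0<\eta\le n/c_2$, then (5) converges to $K^\circ$ from a neighborhood of $K^\circ$ in $\mathcal M^r$. This neighborhood may depend on $n$, $r$ and the truncation.*

**Remark 1.** Take $n=4r+3$. Even with exact gradients, no gap bound of the form $\operatorname{poly}(n)\rho^r$ with $\rho<1$ can hold for all $\Lambda$-regular initial gains, if its constants depend only on $\Lambda$ and the local plant data. The result of [1] assumes decay along the iterates, and that assumption fails to be uniform here. At $K^\circ$, the coefficient of $v_{i+r}^2$ in $\mathcal Q^i_{K^\circ}$ is bounded below independently of $r$.

### B. The Worst-Case Gap on an Arbitrary Graph

Fix $\mathcal G$, $r$ and $\Lambda$. Let $\Gamma^{\rm st}_r$ be the supremum of $C(K)-C(K^*)$ over all $\Lambda$-regular pairs of a plant and a stationary gain. Define $\Gamma^{\rm loc}_r$ in the same way for local minimizers on $\mathcal M^r$, not necessarily strict. The plant may now depend on $r$.

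**Definition 2.** A triple of agents $(a,b,c)$ is *open* if $\operatorname{dist}(a,b)\le r$, $\operatorname{dist}(b,c)\le r$ and $\operatorname{dist}(a,c)>r$. Let $\tau_r$ be the largest number of pairwise disjoint open triples.

**Definition 3.** A *ladder* is a family of triples $(a_i,b_i,c_i)$ with real heights $t_i$ such that:

1. the $a_i$ are distinct, the $b_i$ are distinct, and the $c_i$ are distinct;
2. $\operatorname{dist}(a_i,b_i)\le r$ and $\operatorname{dist}(b_i,c_i)=1$;
3. $\operatorname{dist}(a_i,b_j)\le r$ implies $t_j\le t_i$, and $\operatorname{dist}(a_i,c_j)\le r$ implies $t_j<t_i$.

Let $\ell_r$ be the largest size of a ladder.

**Theorem 2.** *There is an absolute constant $\Lambda_0$ such that, for every $\Lambda\ge\Lambda_0$, every connected graph and every $r\ge1$,*
$$\frac{\tau_r}{n}\le\Gamma^{\rm st}_r\le c_\Lambda\frac{\tau_r}{n},\qquad\frac{\ell_r}{n}\le\Gamma^{\rm loc}_r\le\Gamma^{\rm st}_r ,$$
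*where $c_\Lambda$ depends only on $\Lambda$. The first lower bound is achieved with $A$ and $K^*$ block diagonal, and the second with $K^*\in\mathcal M^1$. More generally, every $\Lambda$-regular $K\in\mathcal M^r$ satisfies*
$$J(K)-J(K^*)\le c_\Lambda\big(\|\mathcal P_r\nabla J(K)\|_F^2+\tau_r\big). \tag{7}$$

The proofs have four parts.

1. We find a gain for a small subsystem whose copies are locally optimal as long as two matrix traces vanish.
2. We show that the range constraint on the circle makes both traces vanish to second order.
3. We embed the subsystem, and a decoupled variant of it, in a general graph.
4. We bound the part of the gradient outside $\mathcal M^r$ in terms of $\tau_r$.

### C. The Basic Cell

The *cell* is the system
$$\xi^+=A_0\xi+B_0u+\Omega\omega,\qquad y^+=p+v+\sqrt\varepsilon\,\omega',\qquad s^+=p+\sqrt\varepsilon\,\omega'', \tag{8}$$
where $p=\gamma(s-y)$. Its cost is $u^2+\varepsilon(v^2+\|\xi\|^2+y^2+s^2)$. The open-loop matrix is nilpotent, so for fixed $\gamma$ the zero gain has cost $O(\varepsilon)$.

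Stack $m$ independent cells, so that each scalar signal becomes a vector in $\mathbb R^m$. Let $J_m$ be the cost of an arbitrary gain, which may connect different cells. Write the law of the first input as
$$u=\Delta\xi+\Delta_yy+\Delta_ss,$$
and put $N=(\Delta_y+\Delta_s)^{-1}\Delta_s$.

**Lemma 2.** *For every sufficiently large $\gamma$, and then every sufficiently small $\varepsilon>0$, one cell has a stabilizing gain $\bar K$ with $\bar\Delta_y\ne0$, $\bar\Delta_s=0$ and $J_1(\bar K)\ge4$. Moreover, there are $\lambda\in\mathbb R$ and $c>0$ such that, for every $m$, the function*
$$\mathcal L_m=J_m+\lambda\operatorname{tr}N-\tfrac18\operatorname{tr}(N^2)$$
*has the following properties.*

*(a) $\bar K\otimes I_m$ is a local minimizer of $\mathcal L_m$ among all gains.*

*(b) At this point, $\nabla^2\mathcal L_m[\delta,\delta]\ge c\|\delta\|_F^2$ for every direction $\delta$ whose $\Delta_y$-component $\delta_y$ satisfies $\operatorname{tr}(\delta_y^2)\ge0$.*

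*Proof.* See Appendix B-A. ∎

**Remark 2.** Only $u$ is expensive. The cheap input $v$ can cancel $u$ through $y$, but the zero at $\gamma$ of the map from $v$ to $y$ delays this cancellation. The cost of the uncancelled steps has a second well, in which the first entry of $\Delta$ is close to $\gamma$. To descend from this well, the controller must move the zero by reading $s$. With many cells, the zeros depend only on the eigenvalues of $N$, so a triangular pattern of links cannot move them.

In the *decoupled cell*, the equation for $y$ in (8) is replaced by $y^+=v+\sqrt\varepsilon\,\omega'$, and $p$ becomes a third input with cost $\varepsilon p^2$. It consists of three independent agents $(\xi,u)$, $(y,v)$ and $(s,p)$. Call a gain *admissible* if $u$ does not read $s$ and $p$ does not read $\xi$.

**Lemma 3.** *For some $\gamma,\varepsilon>0$, the decoupled cell has a local minimizer among admissible gains whose cost exceeds the centralized optimum by at least $1$.*

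*Proof.* See Appendix B-B. ∎

### D. Local Optimality and Convergence on the Circle

*Proof of Theorem 1.* The plant is a direct sum of the subsystems $\xi_i$ and $(y_i,s_{i+1})$, so $K^*\in\mathcal M^1$. Given $r$, let cell $i$ consist of
$$(\xi_i,u_i),\qquad(y_{i+r},v_{i+r}),\qquad s_{i+r+1}.$$
This identifies (6) with $n$ stacked cells. Put $K^\circ=\bar K\otimes I_n$. It belongs to $\mathcal M^r$ because $\bar\Delta_s=0$. It is $\Lambda$-regular for a fixed $\Lambda$, because all matrices are direct sums of fixed ones.

Changing the sign of $(\xi_i,u_i)$ for any set of indices preserves the problem and changes the signs of the corresponding entries $[\Delta_y]_{ii}$. This gives $2^n$ gains, and the arguments below apply to each of them.

(a) We have $C(K^\circ)\ge4$ and $C(K^*)\le J_1(0)=O(\varepsilon)$. Choose $\varepsilon$ small.

(b) Let $\delta\in\mathcal M^r$ change $\Delta_y,\Delta_s$ by $\delta_y,\delta_s$. Modulo $n$, the range constraint gives
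$$[\delta_y]_{ij}\ne0\ \Rightarrow\ i-j\in\{0,\dots,2r\},\qquad[\delta_s]_{ij}\ne0\ \Rightarrow\ i-j\in\{1,\dots,2r+1\}.$$
Since $n>4r+2$, two of these residues sum to zero only if both are zero. Hence
$$\operatorname{tr}\delta_s=\operatorname{tr}(\delta_y\delta_s)=\operatorname{tr}(\delta_s^2)=0,\qquad\operatorname{tr}(\delta_y^2)=\sum_i[\delta_y]_{ii}^2\ge0 .$$
At $K^\circ+\delta$ we have
$$N=\bar\Delta_y^{-1}\delta_s-\bar\Delta_y^{-2}(\delta_y+\delta_s)\delta_s+O(\|\delta\|^3).$$
Thus $J$ and $\mathcal L_n$ agree to second order on $\mathcal M^r$. By Lemma 2, $K^\circ$ is stationary and $\nabla^2J(K^\circ)[\delta,\delta]\ge c\|\delta\|_F^2$.

To extend this to a ball, note that (2) gives
$$\nabla^2J(K)[\delta,\delta]=2\operatorname{tr}(\delta^\top H_K\delta\,\Xi_K)-4\sum_{t\ge0}\operatorname{tr}\big[\delta^\top E_KM^t(B\delta\Xi_KM^\top+M\Xi_K\delta^\top B^\top)(M^t)^\top\big].$$
Each trace is at most $\|\delta\|_F^2$ times the product of the spectral norms of its other factors. On a spectral ball around $K^\circ$ whose radius depends only on $\Lambda$, the matrix $M$ is a uniform strict contraction in the norm defined by $P_{K^\circ}$. On that ball, $M^t$ and its Lipschitz constant decay exponentially in $t$. Also $\Xi_K,H_K,E_K$ are bounded and Lipschitz in spectral norm, with constants depending only on $\Lambda$. The Hessian is therefore bounded and Lipschitz, uniformly in $n$ and $r$. Take $c_1=c/2$ and $\delta_0$ small.

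(c) Expand (4) at $K=K^\circ+\delta$. The matrices $A,B,K^\circ$ do not connect different cells, each cell has diameter $r+1$, and $\delta$ has range $r$. A term of order at most one in $\delta$ starts in a cell that meets $\mathcal N_j^1$ and changes cell at most once. It therefore involves only agents within distance
$$1+(r+1)+r+(r+1)=3r+3$$
of $j$. So $\mathcal Q_K^j$ is a function of the variables in $\mathcal N_j^\kappa$, plus a quadratic form with coefficients $O(\|\delta\|_F^2)$.

Truncation leaves the first part unchanged. If $j\notin\mathcal N_i^\kappa$, that part does not depend on the input of agent $i$, so its product with $\nabla_{K_i}\log\pi_i$ has mean zero. Consequently,
$$\hat h(K)=\mathcal P_r\nabla C(K)+O(\|\delta\|_F^2).$$
By (b), for $\eta\le n/c_2$ the next error has Frobenius norm at most
$$(1-\eta c_1/n)\|\delta\|_F+\eta\,O(\|\delta\|_F^2).$$
For small $\delta$ this is at most $(1-\eta c_1/(2n))\|\delta\|_F$, which proves convergence. ∎

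### E. Degradation Quantification on General Graphs

*Proof of Theorem 2.* In both constructions, an agent left without a state or an input receives an *idle* one. An idle state is unit white noise, an idle input has no effect, and both have unit cost weight. Our gains do not use them.

*Stationary points.* Place a decoupled cell on each of $\tau_r$ disjoint open triples, with $\xi,y,s$ at $a,b,c$, and apply the gain of Lemma 3. The plant and the gain are direct sums over cells and idle agents, so the gradient is too. It vanishes on the idle blocks. Inside a cell, $\mathcal M^r$ permits exactly the admissible entries, where the gradient vanishes by Lemma 3. The gain is therefore stationary, and $J(K)-J(K^*)\ge\tau_r$.

*Local minima.* Fix the constants of Lemma 2 so that $J_1(0)\le1$. Given a ladder of size $m$, place the parts $(\xi,u)$, $(y,v)$ and $s$ of cell $i$ at $a_i$, $b_i$ and $c_i$. Then each agent has at most five states, $A,K^*\in\mathcal M^1$, and $\bar K\otimes I_m\in\mathcal M^r$.

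Group the cells by height, in increasing order. For every nearby gain in $\mathcal M^r$, the matrix $\Delta_y+\Delta_s$ is block lower triangular and $\Delta_s$ is strictly block lower triangular. Hence $N$ is nilpotent and $J_m=\mathcal L_m$. Reading idle states only adds independent noise, and using idle inputs only adds cost. By Lemma 2(a), the gain is a local minimizer, and $J(K)-J(K^*)\ge m$.

Both constructions are direct sums of fixed blocks, so they are $\Lambda_0$-regular for an absolute $\Lambda_0$.

*Upper bound.* Let $\mathcal S$ consist of the $3\tau_r$ agents in a largest family of disjoint open triples. Outside $\mathcal S$ there is no open triple, so $\operatorname{dist}(i,j)\le r$ is an equivalence relation there. Make each agent of $\mathcal S$ a class by itself, and give each class an independent uniform random sign. Let $U$ denote the resulting diagonal sign matrix, acting on states or on inputs.

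Put $\tilde A=UAU$ and $\tilde K=UKU$. Conjugation by $U$ fixes $B,Q,R,\Psi$. Hence the new pair is $\Lambda$-regular, and its gradient is $U\nabla J(K)U$.

Since $A,K\in\mathcal M^r$, the differences $\tilde A-A$ and $\tilde K-K$ are supported on the rows and columns of $\mathcal S$. Each has rank at most $30\tau_r$ and norm at most $2\Lambda$, so each has Frobenius norm $O_\Lambda(\sqrt{\tau_r})$. With tildes denoting the new pair,
$$\tilde\Xi-\Xi_K=\sum_{t\ge0}\tilde M^t(\tilde M\Xi_K\tilde M^\top-M\Xi_KM^\top)(\tilde M^t)^\top .$$
By (1), this difference also has Frobenius norm $O_\Lambda(\sqrt{\tau_r})$. The same argument applies to $\tilde P-P_K$. The formula $\nabla J=2E_K\Xi_K$ then gives
$$\|U\nabla JU-\nabla J\|_F^2=O_\Lambda(\tau_r).$$
Agents at distance greater than $r$ have independent signs. Taking expectations, we obtain
$$2\|\nabla J-\mathcal P_r\nabla J\|_F^2\le\mathbb E\|U\nabla JU-\nabla J\|_F^2=O_\Lambda(\tau_r).$$
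Finally, $P_{K^*}\preceq P_K$, so (1) also holds for $K^*$. Now (3) gives (7), and (7) gives the upper bound on $\Gamma_r^{\rm st}$. ∎

**Remark 3.** If the decoupled cells are at mutual distance greater than $r$, no gain in $\mathcal M^r$ connects them, and the stationary point above is a local minimizer. A line with $r<D$ has room for $\lfloor(n+r)/(2r+2)\rfloor$ such cells. It therefore has local minima with gap $\Omega(1/r)$ even when the agents have no physical interaction. So weak coupling of the plant does not restore an exponential bound either.

## V. Case Studies

We evaluate Theorem 2 on the four graph families used in [1].

**Corollary 1.** *Let $\Lambda\ge\Lambda_0$. On every connected graph, both gaps vanish for $r\ge D$, and $\Gamma_r^{\rm loc}\ge(D-r)/n$ for $1\le r<D$. In the latter range the following orders hold, with constants depending only on $\Lambda$.*

| Graph | $\Gamma_r^{\rm st}$ | $\Gamma_r^{\rm loc}$ |
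|---|---|---|
| Line | $\Theta(1-r/D)$ | $\Theta(1-r/D)$ |
| Square grid | $\Theta((1-r/D)^2)$ | $\Theta((1-r/D)^2)$ |
| Full binary tree | $\Theta(1)$ | $\Theta(1)$ |
| Circle | $\Theta(1)$ | $\Omega(1-r/D)$ and $O(1)$ |

*Proof.* If $r\ge D$, then $\tau_r=0$. Otherwise take a shortest path $o_0,\dots,o_D$ between agents at distance $D$. The triples $(o_i,o_{i+r},o_{i+r+1})$ with heights $t_i=i$ form a ladder of size $D-r$.

*Line.* Both ends of an open triple are at distance less than $D-r$ from an end of the line. Hence $\tau_r\le D-r$, while $n=D+1$.

*Grid.* Let the side be $k$, so that $n=k^2$ and $D=2k-2$. Put $r_1=\lceil(r+1)/2\rceil$ and $r_2=\lfloor(r+1)/2\rfloor$. Take all triples in the grid with $c=a+(r_1,r_2)$ and $b=c-(1,0)$, and let the height be the coordinate sum of $a$. This is a ladder of size
$$(k-r_1)(k-r_2)=\lfloor(D-r+1)^2/4\rfloor\ge(D-r)^2/4.$$
Both ends of an open triple are at distance less than $D-r$ from a corner, so $\tau_r\le2(D-r)^2$.

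*Tree.* Let all leaves have depth $k$, and put $j=\lceil(r+1)/2\rceil\le k$. In each of the $2^{k-j}$ subtrees of height $j$, choose $\lceil2^{j-2}\rceil$ leaves $c$ of the right half with distinct parents $b$. Pair them with distinct vertices $a$ of the left half at distance $r+1-j$ from the subtree's root. There are $2^{r-j}\ge\lceil2^{j-2}\rceil$ such vertices. Each pair has $\operatorname{dist}(a,b)=r$, and every chosen $a$ is more than $r$ hops from every chosen $c$. With equal heights, this is a ladder of size at least $2^{k-2}\ge n/8$. The upper bound follows from $\tau_r\le n/3$.

*Circle.* The $n$ triples $(i,i+r,i+r+1)$ are open, and each meets at most six others. Hence $n/7\le\tau_r\le n/3$. ∎

On the tree, the worst local minimum has a constant gap at $r=D-1$, and the gap drops to zero at $r=D$.

## VI. Conclusions and Future Works

This paper has shown that a larger control range need not improve the worst local minimum of networked LQR, even for a fixed plant with a nearest-neighbor optimum. Under uniform regularity and stability alone, the best possible gap bound for stationary points has order $\tau_r/n$. An exponential bound requires a further assumption, such as spatial decay of the iterates.

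Two questions remain open. Our bounds for local minima do not match on every graph, in particular on the circle as $r/D\to1$. Our examples also use agents with several states, and we do not know whether similar minima exist for scalar agents with $B=Q=R=I$.

## Appendix A: Helper Definitions and Lemmas

Throughout the appendices, $\theta=1/\gamma$. For $m$ stacked cells, $A_0,B_0,\Omega$ stand for their Kronecker products with $I_m$.

### A. Coordinates for the Gain

Given $m\times m$ matrices $\Theta=(\Theta_1,\Theta_2,\Theta_3)$ and $V$, define in order
$$\begin{aligned}&\Delta_1=\gamma I-\theta\Theta_1,&&Y_1=\Theta_2,&&Y_2=\Theta_3-\gamma\Theta_2,\\&X_1=\Delta_1+VY_1,&&T=I+VX_1,\\&X_2=Y_1-X_1\Delta_1,&&\Delta_2=X_2-VY_2,\\&X_3=Y_2-X_1\Delta_2,&&\Delta_3=T^{-1}X_3,&&Y_3=X_1\Delta_3.\end{aligned} \tag{9}$$
We work where $T$ is invertible and $\|V\|<1$. The block rows $\Delta,X,Y$ satisfy
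$$\Delta=X-VY,\qquad Y=XA_0+X_1\Delta,\qquad T\Delta=X-VXA_0 . \tag{10}$$

For $m=1$, the last identity gives
$$\det\big(I-V(A_0+B_0\Delta)\big)=1-V\Delta(I-VA_0)^{-1}B_0=1-VX_1/T=1/T.$$
Hence $(\Theta,V)\mapsto(\Delta,V)$ has a smooth local inverse, obtained from
$$X=\Delta\big(I-V(A_0+B_0\Delta)\big)^{-1},\qquad Y=X(A_0+B_0\Delta). \tag{11}$$

For an invertible $m\times m$ matrix $L$, consider the law
$$u=\Delta\xi+T^{-1}(Ls-VLp). \tag{12}$$
Define
$$g=X\xi+Ls,\qquad h=XA_0\xi+X_1u+Lp,\qquad\chi=(\xi,g,h),$$
and
$$\Pi=\Big(\sum_{k\ge0}V^k(V^k)^\top\Big)^{-1},\qquad G=(\Pi+V^\top V)^{-1}V^\top .$$

**Lemma 4.** *Suppose that $(p,s)$ is an invertible linear function of $(y,s)$. Suppose also that, without noise, $s^+=p$ and $p^+$ is a nonzero multiple of $v$ plus a linear function of the state. Under (12), $\chi$ is a system of state coordinates. The linear laws for $v$ correspond, through an invertible affine map, to the matrices $F$ in the noise-free closed loop*
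$$u=g-Vh,\qquad\xi^+=A_0\xi+B_0u,\qquad g^+=h,\qquad h^+=Gh+F\chi. \tag{13}$$
*If this loop is stable, the part of $\mathbb E\|u\|^2$ due to $\omega$ is*
$$\Phi_0=\Phi(\Theta,V)+\operatorname{tr}\big[(\Pi+V^\top V)F\Xi_0F^\top\big], \tag{14}$$
*where $\Xi_0$ is the covariance of $\chi$ due to $\omega$, and*
$$\Phi(\Theta,V)=\|\Delta\Omega\|_F^2+\operatorname{tr}(\Pi Y\Omega\Omega^\top Y^\top).$$
*Neither $\Phi_0$ nor $\Xi_0$ depends on $L$.*

*Proof.* By (10) and (12), $g-Vh=Tu-VX_1u=u$. So $\chi$ determines $u$, and then $Ls$ and $Lp$. The identity $g^+=h$ follows from the definitions.

Substituting $u=g-Vh$ into the definition of $h$ and advancing one step gives
$$(I+X_1V)h^+=XA_0\xi^++X_1h+Lp^+.$$
The matrix $I+X_1V$ is invertible because $T$ is. Choosing a law for $v$ is therefore the same as choosing a law for $h^+$.

Since $\Pi^{-1}=I+V\Pi^{-1}V^\top$, the Woodbury identity gives $\Pi=I-VG$. Completing the square,
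$$\|h-Vh^+\|^2+(h^+)^\top\Pi h^+=h^\top\Pi h+(F\chi)^\top(\Pi+V^\top V)F\chi .$$
An impulse $w$ in $\xi$ gives $\chi_0=(w,Xw,Yw)$ and $u_0=\Delta w$. Afterwards $u_{t+1}=h_t-Vh_{t+1}$. Summing the identity over time and over the columns $w$ of $\Omega$ proves (14). Neither (13) nor $\chi_0$ involves $L$. ∎

The cell (8) satisfies the hypotheses of Lemma 4, because $p^+=-\gamma v$ without noise.

### B. The Limit of Large $\gamma$

Let
$$q(\Theta)=\|\Theta_1+\Theta_2-I\|_F^2+\|\Theta_2+I\|_F^2+\|\Theta_3\|_F^2 .$$
This strictly convex quadratic vanishes at $\Theta^0=(2I,-I,0)$.

**Lemma 5.** *Wherever $I+W$ is invertible, the function $\Phi(\Theta,\theta W)-m\gamma^2$ extends analytically in $(\Theta,W,\theta)$ to $\theta=0$. Its value there is*
$$q(\Theta)-2m+\|(I+W)^{-1}\|_F^2 .$$

*Proof.* With $V=\theta W$, (9) gives
$$\theta X_1=I+\theta^2(W\Theta_2-\Theta_1),\qquad T=I+W(\theta X_1),$$
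$$\gamma\Delta_1+\Delta_2=(\theta X_1)\Theta_1+\Theta_2-\theta W\Theta_3 .$$
In turn, $\theta^2\Delta_2$ and $\theta^3X_3$ are analytic at $\theta=0$, with values $-I$ and $I$. So are $\theta^3\Delta_3$ and $\theta^4Y_3$, both with value $(I+W)^{-1}$, and $\Pi$, with value $I$. Now
$$\Delta\Omega=(\Delta_1,\ \gamma\Delta_1+\Delta_2,\ \theta^4\Delta_3),\qquad Y\Omega=(\Theta_2,\ \Theta_3,\ \theta^4Y_3),$$
and $\|\Delta_1\|_F^2=m\gamma^2-2\operatorname{tr}\Theta_1+\theta^2\|\Theta_1\|_F^2$. The value at $\theta=0$ is therefore
$$-2\operatorname{tr}\Theta_1+\|\Theta_1+\Theta_2\|_F^2+\|\Theta_2\|_F^2+\|\Theta_3\|_F^2+\|(I+W)^{-1}\|_F^2,$$
which equals the stated expression. ∎

## Appendix B: Proofs of the Cell Lemmas

### A. Proof of Lemma 2

Write $V=\theta(I+Z)$ and $z=(\Theta,Z,F)$. Call a point *scalar* if all its $m\times m$ blocks are multiples of $I$. We identify scalar points for different $m$.

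*Step 1: choice of $\gamma$.* We have
$$\|(2I+Z)^{-1}\|_F^2=\tfrac m4-\tfrac14\operatorname{tr}Z+\tfrac1{16}\|Z\|_F^2+\tfrac18\operatorname{tr}(Z^2)+O(\|Z\|_F^3).$$
By Lemma 5 and the implicit function theorem, for $m=1$, $Z=0$ and large $\gamma$, the function $\Phi$ has a critical point $\Theta^\gamma$ in $\Theta$, and $\Theta^\gamma\to\Theta^0$. By continuity, for $m=1,2$ and large $\gamma$, the Hessian of $\Phi-\frac18\operatorname{tr}(Z^2)$ in $(\Theta,Z)$ is positive definite at $(\Theta^\gamma,0)$.

Let $z^\gamma=(\Theta^\gamma,0,0)$. At this point, for $m=1$, we have $\Pi=1-\theta^2$ and $G=\theta$. Writing $\xi=(\xi^1,\xi^2,\xi^3)$, the loop (13) is
$$(\xi^1,\xi^2,\xi^3,g,h)\mapsto(g-\theta h,\ \xi^1,\ \xi^2,\ h,\ \theta h).$$
It is stable, and up to scaling its only left eigenvectors are $h$ and $h-\theta g$. On the first noise vector $(B_0,X_1,Y_1)$ they take the values $Y_1\to-1$ and $Y_1-\theta X_1\to-2$. By the Hautus test, $\Xi_0\succ0$ for large $\gamma$.

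It follows from (14) that the Hessian $H_0$ of $\Phi_0-\frac18\operatorname{tr}(Z^2)$ at $z^\gamma$ is positive definite for $m=1,2$. Fix $\gamma$ large enough for all of the above and for $\Delta_1>3$.

*Step 2: choice of $\varepsilon$.* In the variables $(\xi,Ly,Ls)$ and $(u,Lv)$, the closed loop depends only on $z$. Put $S=LL^\top$. The noises entering $Ly$ and $Ls$ have covariance $\varepsilon S$, and the cost weights of $Ly,Ls,Lv$ are $\varepsilon S^{-1}$. Hence
$$J_m=\Phi_0(z)+\varepsilon\Phi_1(z,S)+\varepsilon^2\Phi_2(z,S),$$
where $\Phi_1,\Phi_2$ are analytic and do not depend on $\varepsilon$. At the scalar point $z^\gamma$,
$$\Phi_1(z^\gamma,S)=\alpha\operatorname{tr}S+\beta\operatorname{tr}(S^{-1})+\text{const}.$$
Here $\alpha>0$, because an impulse in $Ly$ changes $u$. Also $\beta>0$, because $\Xi_0\succ0$ gives $Ls$ a positive variance. This function of $S$ has a minimum at $\sqrt{\beta/\alpha}\,I$, with Hessian $H_1\succ0$ on symmetric matrices.

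For $m=1$ and $Z=0$, consider the equations
$$\partial_{(\Theta,F)}J_1=0,\qquad\partial_S\Phi_1+\varepsilon\,\partial_S\Phi_2=0 .$$
At $\varepsilon=0$ they are solved by $(z^\gamma,\sqrt{\beta/\alpha})$. Their Jacobian there is block triangular with positive definite diagonal blocks. For small $\varepsilon$ they therefore have a solution $(\bar z,\bar S)$ within $O(\varepsilon)$ of that point.

Let $\bar K$ be the corresponding gain with $\bar L=\sqrt{\bar S}$. It is stabilizing, and $J_1(\bar K)\ge\Delta_1^2\ge4$. Put $\lambda=\partial_ZJ_1(\bar z,\bar S)$ and
$$f_m(z,S)=J_m-\lambda\operatorname{tr}Z-\tfrac18\operatorname{tr}(Z^2).$$
Then $f_1$ is critical at $(\bar z,\bar S)$. The Hessian of $f_2$ at this point is
$$\begin{bmatrix}H_0+O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&\varepsilon H_1+O(\varepsilon^2)\end{bmatrix}.$$
By the Schur complement, it is positive definite for small $\varepsilon$. Fix such an $\varepsilon$.

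*Step 3: all $m$.* The function $f_m$ is built from its matrix variables by sums, products, transposes, inverses, convergent Lyapunov series and a final trace. The scalar coefficients in this construction do not depend on $m$. Let $d_k$ denote the increments of the variables at a scalar point. The linear Taylor term is then a combination of the $\operatorname{tr}d_k$. The quadratic term is a combination of the $\operatorname{tr}(d_kd_l)$ and $\operatorname{tr}(d_kd_l^\top)$. Both have coefficients independent of $m$.

The linear term vanishes for all $m$ because it vanishes for $m=1$. The quadratic term has the form
$$\sum_iq_1\big(([d_k]_{ii})_k\big)+\sum_{i<j}q_2\big(([d_k]_{ij},[d_k]_{ji})_k\big)$$
for two fixed quadratic forms $q_1,q_2$, where the increment of $S$ is symmetric. Both forms are positive definite by the case $m=2$. Thus $(\bar z,\bar S)$ is a local minimizer of every $f_m$, and
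$$\nabla^2f_m\ge c'\big(\|\delta z\|_F^2+\|\delta S\|_F^2\big) \tag{15}$$
in the direction $(\delta z,\delta S)$, with $c'>0$ independent of $m$.

*Step 4: return to the gain.* From (12) and $p=\gamma(s-y)$,
$$\Delta_y=\gamma T^{-1}VL,\qquad\Delta_y+\Delta_s=T^{-1}L,\qquad N=-L^{-1}ZL . \tag{16}$$
Hence $\bar\Delta_y\ne0$, $\bar\Delta_s=0$ and $f_m=\mathcal L_m$.

For $m=1$, (16) and (11) smoothly invert the map $(\Theta,Z,L)\mapsto(\Delta,\Delta_y,\Delta_s)$, so its Jacobian is invertible. This map contains no transposes. Its derivative at a scalar point for general $m$ is therefore the same Jacobian, applied entry by entry. Together with the affine correspondence in Lemma 4, this shows that $(z,L)$ are local coordinates on the space of all gains near $\bar K\otimes I_m$. This proves (a).

For (b), all implied constants are independent of $m$. Differentiating gives
$$\delta_y=\bar T^{-1}\delta L+O(\|\delta z\|_F),\qquad\delta S=\bar L(\delta L+\delta L^\top).$$
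If $\operatorname{tr}(\delta_y^2)\ge0$, then
$$\sqrt2\,\|\delta_y\|_F\le\|\delta_y+\delta_y^\top\|_F=O(\|\delta z\|_F+\|\delta S\|_F).$$
The same bound follows for $\delta L$. It then follows for the whole gain increment $\delta$, whose blocks are fixed linear combinations of $\delta L$, the blocks of $\delta z$, and their transposes. Since the gradient of $f_m$ vanishes, the chain rule and (15) give (b). ∎

### B. Proof of Lemma 3

Here $m=1$. For nonzero $V,L,\Delta_y$, consider the admissible laws
$$u=\Delta\xi+\Delta_yy,\qquad p=\frac1V\Big(s-\frac{T\Delta_y}{L}\,y\Big), \tag{17}$$
with $\Delta,T$ from (9) and any linear law for $v$. Then (12) and the hypotheses of Lemma 4 hold. In particular, $J\ge\Phi(\Theta,V)$ whenever the gain is stabilizing.

Write $V=\theta W$, and let
$$\mathcal B=\{(\Theta,W):q(\Theta)\le1,\ -\tfrac12\le W\le0\}.$$
By Lemma 5, we can fix $\gamma>1$ so large that on the compact set $\mathcal B$ we have $T\ne0$, $\Delta_1>3$ and
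$$\big|\Phi-\gamma^2+2-q(\Theta)-(1+W)^{-2}\big|\le\tfrac18 .$$
Let $\mathcal K$ be the set of stabilizing gains of the form (17) with $(\Theta,W)\in\mathcal B$ and $W<0$. On the faces $q=1$ and $W=-\frac12$, we have $J\ge\gamma^2-\frac18$.

The gain with $\Theta=\Theta^0$, $W=-\frac1{10}$, $F=0$ and $L=\Delta_y=1$ has closed-loop eigenvalues $0$ and $V$, so it belongs to $\mathcal K$. For small $\varepsilon$, its cost is at most
$$\gamma^2-2+\tfrac{100}{81}+\tfrac18+O(\varepsilon)<\gamma^2-\tfrac12 . \tag{18}$$
Fix such an $\varepsilon$, small enough that the zero gain also has cost at most $1$.

Take a minimizing sequence in $\mathcal K$. By Lemma 1, a subsequence converges to a stabilizing admissible gain $K^\infty$. We may assume that its parameters $(\Theta,W)$ converge in $\mathcal B$. The limit has three properties.

- $W\ne0$, because the coefficient $1/V$ of $s$ in $p$ stays bounded.
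- $\Delta_y\ne0$. Otherwise $\xi$ evolves autonomously under the $3\times3$ matrix $A_0+B_0\Delta$, which is unstable because its trace is $\Delta_1>3$.
- The coefficient of $y$ in $p$ is nonzero. Otherwise $s$ evolves autonomously with the unstable pole $1/V$.

So (17) holds with a finite nonzero $L$, and $K^\infty\in\mathcal K$. By (18), its parameters lie in the interior of $\mathcal B$. By (11), every admissible gain near $K^\infty$ also belongs to $\mathcal K$. Thus $K^\infty$ is a local minimizer among admissible gains. Its cost is at least $\Delta_1^2>9$, while the optimal cost is at most $1$. ∎

## References

[1] Y. Yan and Y. Shen, "Distributed policy gradient for linear quadratic networked control with limited communication range," arXiv:2403.03055, 2024.

[2] M. Fazel, R. Ge, S. M. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. ICML*, 2018.

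[3] J. Bu, A. Mesbahi, M. Fazel, and M. Mesbahi, "LQR through the lens of first order methods: Discrete-time case," arXiv:1907.08921, 2019.

[4] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551, 2022.

[5] R. Zhang, W. Li, and N. Li, "On the optimal control of network LQR with spatially-exponential decaying structure," arXiv:2209.14376, 2022.

[6] L. Furieri, Y. Zheng, and M. Kamgarpour, "Learning the globally optimal distributed LQ regulator," arXiv:1912.08774, 2019.

[7] H. Feng and J. Lavaei, "Connectivity properties of the set of stabilizing static decentralized controllers," *SIAM J. Control Optim.*, vol. 58, 2020.

[8] Y. Ding, H. Feng, and J. Lavaei, "Aggressive local search for constrained optimal control problems with many local minima," arXiv:1903.08634, 2019.

[9] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

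[10] Y. Liu, G. Jing, and L. Wang, "Action-dependent policies for multi-agent linear quadratic regulation," arXiv:2611.24056, 2026.

[11] G. Qu, A. Wierman, and N. Li, "Scalable reinforcement learning for multi-agent networked systems," arXiv:1912.02906, 2019.

[12] G. Qu, Y. Lin, A. Wierman, and N. Li, "Scalable multi-agent reinforcement learning for networked systems with average reward," arXiv:2006.06626, 2020.

[13] J. Olsson, R. Zhang, E. Tegling, and N. Li, "Scalable reinforcement learning for linear-quadratic control of networks," arXiv:2401.16183, 2024.

[14] A. DeWeese and G. Qu, "Revisiting policy gradients for restricted policy classes: Escaping myopic local optima with $k$-step policy gradients," arXiv:2605.10909, 2026.

[15] Y. Zhang, Y. Murthy, L. Shi, and A. Wierman, "Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies," arXiv:2611.04072, 2026.

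[16] L. Qiu and E. J. Davison, "Performance limitations of non-minimum phase systems in the servomechanism problem," *Automatica*, vol. 29, 1993.
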